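# On the Optimal Stability Bound for Graph Convolutional Neural Networks under Edge Rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph convolutional networks are known to be stable when edges between high degree nodes are rewired. The available guarantee, however, grows linearly with depth and has no matching lower bound, so it does not tell us which rewirings are harmful. In this work we find the best possible guarantee up to absolute constants. Consider any degree-preserving rewiring in which each node keeps at least half of its edges, and any depth $L$. We show that the largest relative change in output, over all graphs in which this rewiring is performed at one or more places, lies between $\eta_L/25$ and $10\eta_L$. Here $\eta_L$ is an explicit spectral distance between the deleted and the added edges. It follows that one high degree endpoint per edge gives stability up to depths proportional to that degree, and that some very large rewirings are harmless at every depth.

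## I. Introduction

Graph convolutional neural networks (GCNNs) compute node representations by repeatedly averaging features along edges. Two standard examples are the multilayer graph convolutional network (GCN) [1] and its linearisation, the simple graph convolutional network (SGCN) [2]. Their predictions can be altered by editing a few edges, and an attacker who wishes to go unnoticed will try to disturb the node degrees as little as possible [3].

Kenlay, Thanou and Dong [4] gave a structural guarantee against edits that preserve all degrees. They bound the change in output by the depth of the model times a quantity that is small when the rewired nodes have high degree and take part in few rewirings. They suspected that the bound is loose in practice, and named further interpretable bounds as a direction for future work.

An upper bound alone cannot separate a harmful rewiring from a weakness of the analysis. For instance, suppose that two hubs of degree $D$ exchange neighbours of degree two. The bound of [4] becomes trivial at depths of order $\sqrt D$, and it does not say whether any model is unstable at that depth.

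Our aim is to determine how far such bounds can be improved, for each rewiring separately. We introduce a number $\eta_L$ that depends only on the changed edges, the degrees of their endpoints and the depth $L$. We prove that the relative change in output never exceeds $10\eta_L$. We then build unweighted graphs around copies of the given rewiring on which the change is at least $\eta_L/25$, both for the SGCN and for the ReLU GCN. In the example above, the worst case has order $\sqrt{L/D}$, so instability begins at depths of order $D$. We also find a rewiring that replaces half of the edges at nodes of degree $d$, and yet changes the output by $O(d^{-1/2})$ at every depth and in every surrounding graph.

## II. Related work

The closest work is [4], whose bound is recalled in Eq. (1). Its authors later treated arbitrary edge edits, obtaining a bound of the same form for rewiring, and measured its looseness experimentally [5]. The bounds of Gama et al. for relative perturbations [6] and of Krishnagopal for spectral sparsifiers [7] also accumulate one error term per layer. Gany et al. [8] identify when such bounds become trivial for two other architectures. These works give upper bounds, whereas our concern is the true worst case.

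Another line of work gains precision from statistical assumptions. Zhang et al. [9] average over random input signals. Nguyen et al. [10] show that low-pass filters on stochastic block models tolerate many rewirings that respect the communities. Our upper bound assumes nothing about the signal or about the unchanged part of the graph.

The quantity $\eta_L$ is a regularised form of spectral approximation [11], imposed at both ends of the spectrum. Ahmadinejad et al. [12] call the two-ended notion unit-circle approximation and prove that it is preserved by matrix powers. The linear case of our upper bound follows from their result, up to constants, and we borrow their idea of diagonalising the shift between layers. To handle the activation we use the slope inequality familiar from Lipschitz certification [13] and monotone equilibrium networks [14]. The examples in Sec. VI-B are 2-lifts in the sense of Bilu and Linial [15]. We are not aware of an earlier lower bound that matches an upper bound for each prescribed rewiring and depth.

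## III. Problem formulation

All graphs are finite, simple, undirected and unweighted. Fix $\gamma\ge0$; the standard models use $\gamma=1$. A node $u$ of degree $d_u$ has weight $w_u=d_u+\gamma$, which we assume to be positive, and we write $\|f\|_w^2=\sum_u w_uf_u^2$. If $A$ is the adjacency matrix and $D_\gamma=\operatorname{diag}(w_u)$, we put
$$\Delta=D_\gamma^{-1/2}(A+\gamma I)D_\gamma^{-1/2},\qquad P=D_\gamma^{-1}(A+\gamma I).$$
The matrix $P$ is self-adjoint for $\|\cdot\|_w$. A subscript $p$ refers to the perturbed graph, and $E=\Delta_p-\Delta$. Since degrees will be preserved, $\|\Delta^L-\Delta_p^L\|_2$ equals the operator norm of $P^L-P_p^L$ for $\|\cdot\|_w$.

A *rewiring* consists of a nonempty finite node set $\mathcal S$, disjoint sets $\mathcal D$ and $\mathcal A$ of deleted and added edges on $\mathcal S$, and prescribed degrees $d_u$. Each $u\in\mathcal S$ meets exactly $R_u$ edges of $\mathcal D$ and $R_u$ edges of $\mathcal A$, where $1\le R_u\le d_u$. It keeps its other $k_u=d_u-R_u$ edges. The rewiring is *moderate* if $k_u\ge w_u/3$ for all $u$. For $\gamma=1$ this holds whenever each node keeps at least half of its edges.

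A *host* is a graph $\mathcal G$ containing one or more node-disjoint copies of $\mathcal S$. In each copy the nodes have the prescribed degrees, the edges of $\mathcal D$ are present, and the edges of $\mathcal A$ are absent. The graph $\mathcal G_p$ is obtained by replacing $\mathcal D$ with $\mathcal A$ in every copy. Every nontrivial degree-preserving perturbation has this form with one copy. This includes any sequence of the double edge rewirings of [4], which we call *swaps*.

We study the models
$$X^{(l)}=\sigma\big(\Delta X^{(l-1)}\Theta^{(l)}\big),\qquad l=1,\dots,L,$$
with nonzero input $X^{(0)}=X$ and nonzero weight matrices of any widths. The entrywise activation $\sigma$ is nondecreasing and 1-Lipschitz, with $\sigma(0)=0$. ReLU gives the GCN, and the identity gives the logits of the SGCN. The relative change in output is
$$\operatorname{err}=\frac{\|X^{(L)}-X_p^{(L)}\|_F}{\|X\|_F\prod_{l=1}^L\|\Theta^{(l)}\|_2}.$$
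Since $\|\Delta\|_2=\|\Delta_p\|_2=1$, we always have $\operatorname{err}\le2$. The result of [4] reads
$$\operatorname{err}\le L\|E\|_2\le L\max_{u\in\mathcal S}\frac{2R_u}{\sqrt{(d_u+\gamma)(\delta_u+\gamma)}},\tag{1}$$
where $\delta_u$ is the least degree of a node that shares a changed edge with $u$. Neither bound in Eq. (1) depends on the host or on the number of copies.

For $s\in\{1,-1\}$ and $x\in\mathbb R^{\mathcal S}$ let
$$Q_s(x)=\sum_{uv\in\mathcal D}(x_u-sx_v)^2+\gamma(1-s)\|x\|_2^2,$$
and define $Q_{s,p}$ in the same way from $\mathcal A$. Thus $Q_1$ is the Laplacian form of the deleted edges, and $Q_{-1}$ is their signless Laplacian form with self-loops. We define
$$\eta_L=\max_{s=\pm1}\ \max_{x\neq0}\ \frac{|Q_s(x)-Q_{s,p}(x)|}{Q_s(x)+Q_{s,p}(x)+\frac2L\|x\|_w^2}.\tag{2}$$
This number lies in $(0,1)$ and is found from two generalised eigenvalue problems of size $|\mathcal S|$.

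We will use four matrices indexed by $\mathcal S$. These are $W=\operatorname{diag}(w_u)$, $K=\operatorname{diag}(k_u)$, and the matrices $F$ and $F_p$ obtained by adding $\gamma I$ to the adjacency matrices of $\mathcal D$ and $\mathcal A$. In this notation $Q_s(x)=x^\top(W-K-sF)x$.

We show in Sec. IV that $\eta_L$ bounds the change in output in every host, and in Sec. V that some host attains this bound up to a constant. In Sec. VI we interpret $\eta_L$ in terms of degrees and of the arrangement of the changed edges.

## IV. Stability of GCNN models

We treat all layers at once, which avoids paying for the perturbation once per layer. The following lemma is the tool for doing so. In this section $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

**Lemma 1.** *Let $T,T_p$ be real symmetric matrices of norm less than one. Let $0\le\eta<1$, and suppose that for $s=\pm1$ and all $y$,*
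$$|y^\top(T_p-T)y|\le\eta\,y^\top\big(2I-s(T+T_p)\big)y.\tag{3}$$
*Let $H$ be a real square matrix with $\|H\|_2\le1$. Put $q(Y)=\langle Y,Y-TYH\rangle$ and $q_p(Y)=\langle Y,Y-T_pYH\rangle$. Then, for all real $Y,Z$ of compatible size,*
$$|\langle Z,(T_p-T)YH\rangle|\le\frac{2\eta}{1-\eta}\sqrt{q(Z)\,q_p(Y)}.$$

*Proof.* The matrix $H$ is the upper left block of its Halmos dilation
$$\begin{pmatrix}H&(I-HH^\top)^{1/2}\\(I-H^\top H)^{1/2}&-H^\top\end{pmatrix},$$
which is orthogonal. Replacing $H$ by this matrix and padding $Y,Z$ with zero columns changes none of the inner products. We may therefore assume $H=V\operatorname{diag}(e^{i\omega_j})V^*$ with $V$ unitary.

Let $y_j,z_j$ be the columns of $YV,ZV$, and let $N_j=2I-\cos\omega_j\,(T+T_p)\succ0$. Since $q$ and $q_p$ are real valued,
$$\langle Z,(T_p-T)YH\rangle=\sum_je^{i\omega_j}z_j^*(T_p-T)y_j,\qquad(q+q_p)(Y)=\sum_jy_j^*N_jy_j.$$
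Eq. (3) is affine in $s$, so it holds for $s=\cos\omega_j$. Hence $\|N_j^{-1/2}(T_p-T)N_j^{-1/2}\|_2\le\eta$, and the Cauchy–Schwarz inequality gives
$$|\langle Z,(T_p-T)YH\rangle|\le\eta\sqrt{(q+q_p)(Z)\,(q+q_p)(Y)}.$$
The case $Z=Y$ says that $|q-q_p|\le\eta(q+q_p)$. Equivalently, $q+q_p\le\frac2{1-\eta}\min(q,q_p)$. Substituting this into the last display proves the lemma. ∎

**Proposition 1.** *For every rewiring, every host and every model of depth $L$, we have $\operatorname{err}\le10\eta_L$.*

*Proof.* Let $\theta=L/(L+1)$, $T=\theta\Delta$ and $T_p=\theta\Delta_p$. For $y=D_\gamma^{1/2}f$,
$$y^\top(I-sT)y=\theta\Big(\sum_{uv\in\mathcal G}(f_u-sf_v)^2+\gamma(1-s)\|f\|_2^2+\tfrac1L\|f\|_w^2\Big),$$
and the same identity holds for $\mathcal G_p$. All terms are nonnegative, and the two expressions differ only in the changed edges. Applying Eq. (2) to each copy of $\mathcal S$ and summing gives Eq. (3) with $\eta=\eta_L$.

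Put $H_l=\Theta^{(l)}/\|\Theta^{(l)}\|_2$ and $c_l=\theta^l/\prod_{i\le l}\|\Theta^{(i)}\|_2$. Define
$$Y_l=c_lX_p^{(l)},\qquad Z_l=c_l\big(X_p^{(l)}-X^{(l)}\big).$$
The activation satisfies $(\sigma(a)-\sigma(b))^2\le(\sigma(a)-\sigma(b))(a-b)$. We apply this entrywise, first with $b=0$ and then to the two networks, and obtain
$$\|Y_l\|_F^2\le\langle Y_l,T_pY_{l-1}H_l\rangle,$$
$$\|Z_l\|_F^2\le\langle Z_l,TZ_{l-1}H_l\rangle+\langle Z_l,(T_p-T)Y_{l-1}H_l\rangle.$$

Stack the layers as $Y=[Y_0,\dots,Y_L]$ and $Z=[Z_0,\dots,Z_L]$. Let $H$ be the block shift for which $YH=[0,Y_0H_1,\dots,Y_{L-1}H_L]$, so that $\|H\|_2\le1$. Summing over $l$, and using $Y_0=X$ and $Z_0=0$, gives
$$q_p(Y)\le\|X\|_F^2,\qquad q(Z)\le\langle Z,(T_p-T)YH\rangle.$$
By Lemma 1, $\sqrt{q(Z)}\le\frac{2\eta_L}{1-\eta_L}\|X\|_F$. On the other hand,
$$q(Z)\ge\sum_{l=1}^L\Big(\|Z_l\|_F^2-\tfrac12\|Z_l\|_F^2-\tfrac12\|Z_{l-1}\|_F^2\Big)=\tfrac12\|Z_L\|_F^2.$$
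As $\theta^{-L}\le e$, we get $(1-\eta_L)\operatorname{err}\le2\sqrt2\,e\,\eta_L$. Together with $\operatorname{err}\le2$, this gives $\operatorname{err}\le(2\sqrt2\,e+2)\eta_L<10\eta_L$. ∎

Dropping the first two terms of the denominator in Eq. (2) shows that $\eta_L\le\frac L2\|E\|_2$. Proposition 1 therefore recovers Eq. (1) within a factor of five.

## V. Sensitivity of GCNN models

We now show that no substantially smaller bound holds in all hosts.

### A. SGCN

The maximiser in Eq. (2) is an arbitrary signed vector. For the perturbation to accumulate over $L$ layers, the host must hold a signal close to this vector, although it can only average along unweighted edges. We achieve this with copies of the rewiring that carry the vector at many different amplitudes, and we link nodes of different copies that should carry the same value. The next lemma shows that such a host behaves like one extra node, joined to $\mathcal S$ by edges with real weights of either sign.

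**Lemma 2.** *Let $x\in\mathbb R^{\mathcal S}$, $m>0$ and $t\in\mathbb R$ satisfy*
$$x^\top Kx+|t|\le m.\tag{4}$$
*Equip $\mathbb R^{\mathcal S}\times\mathbb R$ with the norm $\|(z,\zeta)\|^2=\|z\|_w^2+m\zeta^2$. Define the self-adjoint operator*
$$\hat P(z,\zeta)=\Big(W^{-1}(Fz+\zeta Kx),\ \frac{x^\top Kz+t\zeta}{m}\Big),$$
*and define $\hat P_p$ in the same way from $F_p$. Then*
$$\sup_{\text{hosts}}\|\Delta^L-\Delta_p^L\|_2\ge\|\hat P^L-\hat P_p^L\|.$$

*Proof.* The right hand side is continuous in $(x,m,t)$, so it suffices to treat a dense set of triples satisfying Eq. (4). We may thus assume that each $x_u$ is plus or minus an integer power of a single rational number $b>1$. We may also assume that
$$m=x^\top Kx+\frac{n_++n_-+\gamma}{n_0},\qquad t=\frac{n_+-n_-+\gamma}{n_0},$$
where $n_0,n_+,n_-$ are positive integers and every $n_0x_u^2$ is an integer.

For an integer $J$ let $\Gamma=\{\pm b^j:|j|\le J\}$. The host has two kinds of node classes, whose sizes involve an integer $N$.

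- For each $c\in\Gamma$, take $N/c^2$ copies of $\mathcal S$ with the edges $\mathcal D$. Let $V_{u,c}$ be the set of these copies of $u$.
- For each distinct number $y$ of the form $cx_u$, take a set $V_y$ of $N/(n_0y^2)$ new nodes.

Join $V_{u,c}$ to $V_{cx_u}$ by a bipartite graph with degree $k_u$ on the first side and degree $n_0k_ux_u^2$ on the second. Both sides then count $Nk_u/c^2$ edges. Place an $n_+$-regular graph inside each $V_y$, and an $n_-$-regular bipartite graph between $V_y$ and $V_{-y}$. All these simple graphs exist once $N$ makes every class size an even integer larger than all the degrees. Each copy of $u$ has degree $R_u+k_u=d_u$, so the result is a host.

Call $V_y$ a boundary class if $y/x_u\notin\Gamma$ for some $u$. As $J\to\infty$, the number of boundary classes is $O(1)$, and each class is adjacent to $O(1)$ others. The nodes of every other class $V_y$ have weight $n_0m$.

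For $v=(z,\zeta)$, let $\iota v$ be the signal equal to $cz_u$ on $V_{u,c}$ and to $y\zeta$ on $V_y$. On $V_{u,c}$, the signal $P\iota v$ equals
$$\frac{c(Fz)_u+k_ucx_u\zeta}{w_u}.$$
On a class $V_y$ that is not a boundary class, it equals
$$\frac1{n_0m}\Big(\sum_un_0k_ux_u^2\,\frac y{x_u}z_u+(n_++\gamma-n_-)y\zeta\Big)=y\,\frac{x^\top Kz+t\zeta}m.$$
So $P\iota v=\iota\hat Pv$ outside the boundary classes, and likewise $P_p\iota v=\iota\hat P_pv$. Iterating $L$ times gives
$$(P^L-P_p^L)\iota v=\iota(\hat P^L-\hat P_p^L)v$$
outside $O(1)$ classes.

Each $V_{u,c}$ contributes $Nw_uz_u^2$ to $\|\iota v\|_w^2$. Each $V_y$ contributes $Nm\zeta^2$, or at most this amount if it is a boundary class. There are $4J+O(1)$ values of $c$ and of $y$. Hence, for $v\ne0$,
$$\frac{\|(P^L-P_p^L)\iota v\|_w^2}{\|\iota v\|_w^2}\ge\frac{4J-O(1)}{4J+O(1)}\cdot\frac{\|(\hat P^L-\hat P_p^L)v\|^2}{\|v\|^2}.$$
Letting $J\to\infty$ proves the lemma. ∎

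It remains to choose the extra node so that the maximiser in Eq. (2) becomes a slowly decaying eigenvector.

**Proposition 2.** *For every moderate rewiring and every $L\ge1$, some host satisfies*
$$\|\Delta^L-\Delta_p^L\|_2\ge\eta_L/17.$$

*Proof.* Let $s$ and $z$ attain the maximum in Eq. (2). Write $a=Q_s(z)$, $a_p=Q_{s,p}(z)$ and $h=\|z\|_w^2$. Lemma 2 is symmetric in $F$ and $F_p$, so we may assume $a>a_p$. Put
$$\lambda=\frac1{2L},\qquad C=W-K-sF,\qquad r=Cz-\lambda Wz,$$
and choose
$$x=s(z+K^{-1}r),\qquad m=h+10La,\qquad t=s(1-\lambda)m-x^\top Kz.$$
Then $Fz+Kx=s(1-\lambda)Wz$. Consequently $v=(z,1)$ satisfies $\hat Pv=s(1-\lambda)v$.

We check Eq. (4). Both $Q_s$ and $Q_{-s}$ are nonnegative and the rewiring is moderate, so
$$0\preceq C\preceq2(W-K)\preceq\tfrac43W,\qquad K^{-1}\preceq3W^{-1}.$$
The first relation gives $CW^{-1}C\preceq\frac43C$. Since $z^\top Cz=a$ and $\lambda\le\frac12$, it follows that
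$$z^\top r=a-\lambda h,\qquad r^\top K^{-1}r\le3\big(\tfrac43a-2\lambda a+\lambda^2h\big)\le4a+2\lambda h.$$
Using $\lambda m=\lambda h+5a$, we obtain
$$x^\top Kx+st=(1-\lambda)m+z^\top r+r^\top K^{-1}r\le(1-\lambda)m+5a+\lambda h=m.$$
Using $z^\top Kz\le h$ and $(2-\lambda)m\ge(2-\lambda)h+15a$, we obtain
$$\begin{aligned}x^\top Kx-st&=2z^\top Kz+3z^\top r+r^\top K^{-1}r-(1-\lambda)m\\&\le(2-\lambda)h+7a-(1-\lambda)m\le m.\end{aligned}$$
Thus Lemma 2 applies.

We have $s\,z^\top(F_p-F)z=a-a_p$ and $\|v\|^2=h+m$. The Rayleigh quotient of $s\hat P_p$ at $v$ is therefore $1-\lambda+\varepsilon$, where
$$\varepsilon=\frac{a-a_p}{2h+10La}\ge\frac{\eta_L}{10L}.$$
Jensen's inequality for the convex function $\xi\mapsto\xi^{2L}$ gives $\|\hat P_p^Lv\|\ge(1-\lambda+\varepsilon)^L\|v\|$. Meanwhile $\|\hat P^Lv\|=(1-\lambda)^L\|v\|$. Hence
$$\|\hat P^L-\hat P_p^L\|\ge(1-\lambda+\varepsilon)^L-(1-\lambda)^L\ge L\varepsilon(1-\lambda)^{L-1}\ge\frac{\eta_L}{10\sqrt e},$$
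where the last step uses $(1-\lambda)^{L-1}=(1+\frac1{2L-1})^{-(L-1)}\ge e^{-1/2}$. As $10\sqrt e<17$, Lemma 2 supplies the host. ∎

### B. Multilayer GCN

The same host serves for the nonlinear model. Combining the two propositions gives our main result.

**Corollary 1.** *Fix a moderate rewiring and a depth $L\ge1$. For the SGCN, and also for the ReLU GCN,*
$$\frac{\eta_L}{25}\le\sup\operatorname{err}\le10\,\eta_L,$$
*where the supremum is over hosts, inputs and weights. The lower bound needs only one feature map and weights equal to one.*

*Proof.* The upper bound is Proposition 1. By Proposition 2 there are a host and a unit vector $y$ with $\|(\Delta^L-\Delta_p^L)y\|_2\ge\eta_L/17$. This settles the SGCN.

Split $y=y^+-y^-$ into its positive and negative parts, so that $\|y^+\|_2+\|y^-\|_2\le\sqrt2$. By the triangle inequality, some nonzero $X\in\{y^+,y^-\}$ satisfies
$$\|(\Delta^L-\Delta_p^L)X\|_2\ge\frac{\eta_L}{17\sqrt2}\|X\|_2.$$
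With this nonnegative input and unit weights, ReLU acts as the identity in every layer. Finally, $17\sqrt2<25$. ∎

In particular, any bound that is valid in all hosts, as Eq. (1) is, must be at least $\eta_L/25$ on every moderate rewiring.

As $L$ grows, $\eta_L$ increases to the least $\eta$ for which $|Q_s-Q_{s,p}|\le\eta(Q_s+Q_{s,p})$ holds for both signs. A moderate rewiring is therefore harmless at all depths and in all hosts exactly when the added edges spectrally approximate the deleted ones, in both the Laplacian and the signless sense.

## VI. Robustness to specific rewiring perturbations

We now translate $\eta_L$ into structural terms. Let $B=F_p-F$ and $M=\operatorname{diag}(R_u+w_u/L)$, and define
$$\mu_L=\|M^{-1/2}BM^{-1/2}\|_2,\qquad\phi_u=\frac{LR_u}{w_u+LR_u},\qquad\beta_L=\max_{uv\in\mathcal D\cup\mathcal A}\sqrt{\phi_u\phi_v}.$$

### A. Endpoint degrees

**Proposition 3.** *Every rewiring satisfies $2(1-\beta_L)\eta_L\le\mu_L$ and $\eta_L\le2\beta_L$. Consequently,*
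$$\operatorname{err}\le20\max_{uv\in\mathcal D\cup\mathcal A}\sqrt{\frac{LR_u}{d_u+\gamma+LR_u}\cdot\frac{LR_v}{d_v+\gamma+LR_v}}.\tag{5}$$

*Proof.* Node $u$ meets $2R_u$ changed edges, and $R_u/\phi_u=M_{uu}$. Therefore
$$2\sum_{uv\in\mathcal D\cup\mathcal A}|x_ux_v|\le\beta_L\sum_{uv\in\mathcal D\cup\mathcal A}\Big(\frac{x_u^2}{\phi_u}+\frac{x_v^2}{\phi_v}\Big)=2\beta_L\,x^\top Mx.$$
This gives $\mu_L\le2\beta_L$. It also shows that the denominator in Eq. (2) is at least $2(1-\beta_L)x^\top Mx$. The numerator is $|x^\top Bx|\le\mu_Lx^\top Mx$, which proves the first claim. It follows that $\eta_L\le\beta_L+\beta_L\eta_L\le2\beta_L$. Proposition 1 then gives Eq. (5). ∎

Each endpoint contributes a factor of at most one to Eq. (5). It is thus enough for every changed edge to have a single endpoint with $LR_u\ll d_u$. The other endpoint may have all of its edges replaced.

### B. Arrangement of the swaps

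Let $\Sigma$ be an $R'\times R$ matrix of signs. Take nodes $u_i^\pm$ of degree $d\ge R$ for $1\le i\le R'$, and nodes $v_j^\pm$ of degree $d'\ge R'$ for $1\le j\le R$. For every $i,j$ and $\epsilon=\pm$, delete the edge $u_i^\epsilon v_j^{\epsilon\Sigma_{ij}}$ and add the edge $u_i^\epsilon v_j^{-\epsilon\Sigma_{ij}}$.

The hosts we construct have no other edges between rewired nodes, so in them each pair $(i,j)$ is a swap in the exact sense of [4]. Each $u_i^\pm$ takes part in $R$ swaps and each $v_j^\pm$ in $R'$ swaps, whatever the signs.

**Proposition 4.** *For this rewiring,*
$$\eta_L=\frac{\mu_L}2=\beta_L\,\frac{\|\Sigma\|_2}{\sqrt{RR'}}.$$

*Proof.* All the quadratic forms involved are invariant under exchanging $+$ and $-$, so they split into an even and an odd part. The matrix $B$ vanishes on even vectors. It therefore suffices to consider vectors with $x(u_i^\epsilon)=\epsilon a_i$ and $x(v_j^\epsilon)=\epsilon b_j$. For these,
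$$|x^\top Bx|=8|a^\top\Sigma b|,\qquad x^\top Mx=2\big(M_1\|a\|_2^2+M_2\|b\|_2^2\big),$$
where $M_1=R+(d+\gamma)/L$ and $M_2=R'+(d'+\gamma)/L$. Hence $\mu_L=2\|\Sigma\|_2/\sqrt{M_1M_2}$.

The cross terms in $Q_s+Q_{s,p}$ cancel. So the denominator in Eq. (2) equals $2x^\top Mx$ for $s=1$, and is no smaller for $s=-1$. This gives $\eta_L=\mu_L/2$. Finally, $\beta_L=\sqrt{RR'/(M_1M_2)}$. ∎

When all signs are equal, $\eta_L=\beta_L$. By Corollary 1, Eq. (5) is then attained up to a constant for every moderate choice of $d,d',R,R'$ and every depth. Three cases with $\gamma=1$ show how Eq. (1) compares with the truth.

| Rewiring | Order of $L\lVert E\rVert_2$ | Order of the worst case |
|---|---|---|
| One swap, all degrees $d\ge2$ | $L/d$ | $\min(1,L/d)$ |
| One swap, degrees $D\ge2$ and $2$ | $L/\sqrt D$ | $\min(1,\sqrt{L/D})$ |
| Hadamard $\Sigma$, with $d'=d$ and $R=R'=d/2$ | $L/\sqrt d$ | $1/\sqrt d$ |

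In the first case the bound of [4] has the right order until it becomes trivial. In the second it loses a factor of order $\sqrt L$ for $L\le D$. In the third, which exists whenever $R$ is a power of two, it loses a factor of order $L$ even if $\|E\|_2$ is computed exactly. Comparing the first and third rows shows that, for a deep model, a large and well mixed set of swaps can be safer in the worst case than a single swap.

### C. A single copy of the rewiring

The hosts of Lemma 2 are very large and repeat the rewiring many times. We finish by showing that one copy in a small host is often enough.

**Proposition 5.** *Let $\gamma=1$. For every moderate rewiring and every $L\ge1$, there is a host with one copy of $\mathcal S$ and at most $100\sum_u(w_u+LR_u)$ nodes such that*
$$\|\Delta^L-\Delta_p^L\|_2\ge10^{-5}\mu_L.$$

*Proof.* Put $\tau=50L$ and $\alpha_u=2R_u/(2R_u+k_u)$. As the rewiring is moderate, $\alpha_u\le4/5$. Let $\ell_u\ge0$ be the least integer for which $b_u=3\ell_u+2$ is at least $\tau\alpha_u$. Then $b_u\le\tau\alpha_u+3$.

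Attach $k_u$ children to each $u\in\mathcal S$, and attach $\ell_u$ leaves to each child. A child and its leaves have total weight $b_u$. The tree rooted at $u$ therefore has total weight
$$w_u+k_ub_u\le4w_u+2\tau R_u\le100LM_{uu},\tag{6}$$
which also bounds its number of nodes.

Let $\mathcal H$ be the span of the eigenvectors of $P$ with eigenvalue at least $1-1/\tau$. For $z\in\mathbb R^{\mathcal S}$, consider the signal $f$ equal to $(1-\alpha_u)z_u$ at $u$ and to $z_u$ on the rest of its tree. It satisfies
$$\langle f,(I-P)f\rangle_w\le\sum_u\big(2R_u(1-\alpha_u)^2+k_u\alpha_u^2\big)z_u^2=\sum_uk_u\alpha_uz_u^2\le\frac{\|f\|_w^2}\tau.$$
The min–max principle gives $\dim\mathcal H\ge|\mathcal S|$.

Let $P_0$ be the principal submatrix of $P$ on the nodes outside $\mathcal S$. Let $\psi$ equal $b_u$ on the children of $u$ and $b_u+2$ on their leaves. Direct calculation gives $P_0\psi=\psi-\mathbf 1$, and we have $\max\psi\le\frac45\tau+5\le0.9\tau$. Since $P_0$ is nonnegative, its spectral radius is at most $1-1/(0.9\tau)$. Since it is self-adjoint, $\|(I-P_0)^{-1}\|\le0.9\tau$.

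Now take any $f\in\mathcal H$, and let $\bar f$ equal $f_u$ on the whole tree rooted at $u$. The signal $f-\bar f$ vanishes on $\mathcal S$, and outside $\mathcal S$ it satisfies $(I-P_0)(f-\bar f)=(I-P)f$. As $\|(I-P)f\|_w\le\|f\|_w/\tau$, we get $\|f-\bar f\|_w\le0.9\|f\|_w$. By Eq. (6),
$$\|f\|_w\le10\|\bar f\|_w\le100\sqrt L\,\Big(\sum_{u\in\mathcal S}M_{uu}f_u^2\Big)^{1/2}.\tag{7}$$
Restriction from $\mathcal H$ to $\mathbb R^{\mathcal S}$ is thus injective, and by the dimension bound it is onto. The same arguments apply to the space $\mathcal H_p$ defined from $P_p$.

Choose $z$ with $z^\top Mz=1$ and $|z^\top Bz|=\mu_L$. Extend it to $f\in\mathcal H$ and to $f_p\in\mathcal H_p$, so that $\langle f_p,(P_p-P)f\rangle_w=z^\top Bz$. Let $\Pi,\Pi_p$ be the orthogonal projections onto $\mathcal H,\mathcal H_p$, and put $U=\Pi_p(P_p-P)\Pi$. Eq. (7) gives $\|U\|\ge\mu_L/(10^4L)$. Finally,
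$$\Pi_p(P_p^L-P^L)\Pi=\sum_{j=0}^{L-1}P_p^jUP^{L-1-j}.$$
We have $\|(P^j-I)\Pi\|\le j/\tau$, and likewise for $P_p$. Each summand therefore lies within $\|U\|/50$ of $U$. The sum has norm at least $0.98L\|U\|\ge10^{-5}\mu_L$. ∎

One copy thus attains the order $\eta_L$ whenever $\mu_L$ is at least a constant multiple of $\eta_L$. This holds in each of the following cases.

- The rewiring belongs to the family of Proposition 4.
- All $R_u$ equal one. The largest entry of $M^{-1/2}BM^{-1/2}$ in absolute value is then $\beta_L$, so $\mu_L\ge\beta_L\ge\eta_L/2$.
- Every changed edge has an endpoint with $LR_u\le w_u$. Then $\beta_L\le1/\sqrt2$, and Proposition 3 applies. This includes every rewiring for which the right hand side of Eq. (1) is below the trivial value two.

The argument of Corollary 1 transfers these lower bounds to the ReLU GCN.

## VII. Discussion

We have determined, up to absolute constants, the worst-case effect of each moderate rewiring on the SGCN and the GCN at each depth. The bound of [4] has the right order for a swap between nodes of equal degree. It can be improved by unbounded factors when the endpoint degrees differ or when swaps cancel, and $\eta_L$ marks the limit of such improvements.

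Several questions remain open. The constants in Corollary 1 differ by a factor of 250, and we have not tried to optimise them. Our lower bounds require every rewired node to keep a fixed fraction of its edges, although the upper bound does not. Outside the cases covered by Sec. VI-C, we do not know whether a host with a single copy always attains the order $\eta_L$. It would also be useful to find the corresponding quantity for edits that change degrees, and for models built from band-pass filters.
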